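# Lower Bounds for Learning Shapes by Composition of Discs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove limits on shape composition, in which an image is explained as a union of dictionary shapes minus another such union. Aghasi and Romberg showed that a linear program recovers a noiseless, basic target when all other shapes have geometric coherence below 1 with it. Assuming the Exponential Time Hypothesis (ETH), we show that no polynomial-time algorithm achieves this at coherence $1+\varepsilon$, even for discs in the plane. Their noiseless guarantee extends to all non-redundant targets, and for these the cost jumps almost to that of exhaustive search. Under ETH, for infinitely many $s$, finding an $s$-disc composition takes time $n^{\Omega(s/\log s)}$ on inputs of size $n$, even when the radii differ by a factor of at most $1+\varepsilon$. Unions alone need only $n^{O(\sqrt s)}$. Unconditionally, there are such dictionaries for which every exact linear or semidefinite formulation, with a real-valued image entering linearly in the objective, has size $n^{\Omega(s)}$. This is optimal up to the constant in the exponent.

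**Keywords:** Shape Composition, Geometric Coherence, Exponential Time Hypothesis, Extended Formulations

## 1 Introduction

This paper studies how far efficient methods can go in decomposing an image into shapes from a dictionary $\mathcal S_1,\mathcal S_2,\dots$. A *composition* is a region

$$\mathcal R=\Big(\bigcup_{j\in\mathcal I_\oplus}\mathcal S_j\Big)\setminus\Big(\bigcup_{j\in\mathcal I_\ominus}\mathcal S_j\Big),\tag{1}$$

and its size is $|\mathcal I_\oplus|+|\mathcal I_\ominus|$. With $n$ pixels and shapes in total, the best composition of size at most $s$ can be found among $n^{O(s)}$ candidates. Aghasi and Romberg [1, 2] replace this search by a linear program, which provably succeeds under a coherence condition.

One might try to weaken that condition, or to strengthen the convex program until it is exact. For arbitrary shapes the problem contains set cover, so little can be expected. For discs there is reason for hope. A union of discs has a planar Voronoi structure, whose separators reduce the exponent from $s$ to $\sqrt s$.

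We show that the set difference in (1) destroys this structure. Two negative discs can constrain one another inside a positive disc without involving it. The positive and negative discs therefore act as two layers whose connections may cross. This suffices to represent an expander on $k$ vertices by $O(k)$ nearly congruent discs.

### 1.1 Previous work and contributions

The problem and its relaxation were introduced in [2]. The general recovery guarantee is Theorem 3 of [1]. Both papers motivate the relaxation by counting candidates, which does not show that a search is necessary.

The closest complexity results concern covering. Marx and Pilipczuk [13, Theorem 1.6] cover points by $s$ given discs in time $n^{O(\sqrt s)}$, which is optimal under ETH. They obtain nearly linear exponents as lower bounds for rectangles and polygons, but their algorithm excludes this for unions of discs. Blank et al. [3] prove the square-root lower bound for freely placed discs. Herrera and Pérez-Lantero [8] prove W[1]-hardness for weighted unions and symmetric differences of boxes. Heavily overlapping discs have also been used to defeat separators for list homomorphisms [9]. For compositions of discs, we know of no earlier exponent beyond $\sqrt s$.

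For recovery, we prove under ETH that the constant 1 in the coherence condition of [1] cannot be raised by any polynomial-time algorithm (Theorem 2). Over all non-redundant targets, the exponent just above this threshold is $\Omega(s/\log s)$, even for noiseless images and nearly congruent discs (Theorem 1). For convex modelling, we prove unconditionally that exact semidefinite formulations need exponent $\Omega(s)$ (Theorem 3).

We use three-page expanders [4, 6] and the lower bounds of Marx [12] and of Lee, Raghavendra and Steurer [11]. Forcing equalities through cycles of inequalities is a standard device in geometric reductions; see [14]. Small displacements of discs are used to encode sums in [3]. The new steps are the realization of an expander by signed discs, and its completion to an image in which every pixel is matched exactly.

### 1.2 Background on the Convex Composition Model

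An image is a function $\Delta$ on a finite square grid $D$ of pixels. Shapes are identified with the pixels they contain. The composition problem is

$$\min_{\mathcal R}\ \sum_{x\in\mathcal R}\Delta(x)\quad\text{s.t.}\quad|\mathcal I_\oplus|+|\mathcal I_\ominus|\le s.\tag{2}$$

With $\mathcal L_\alpha=\sum_j\alpha_j\chi_{\mathcal S_j}$, the relaxation of [1, 2] is

$$\min_{\|\alpha\|_1\le\tau}\ \sum_{\Delta(x)>0}\Delta(x)\max(\mathcal L_\alpha(x),0)+\sum_{\Delta(x)<0}\Delta(x)\min(\mathcal L_\alpha(x),1).\tag{3}$$

An object $\Sigma\subset D$ is **lucid** if $\Delta<0$ on $\Sigma$ and $\Delta>0$ elsewhere. If some composition of size at most $s$ equals $\Sigma$, then solving (2) means finding one.

Section 2 collects definitions and cited tools. Sections 3 and 4 state the results. Section 5 builds the dictionaries, and Sections 6–8 prove the theorems.

### 1.3 Notation

The input size $n$ is the number of pixels plus the number of dictionary shapes. Discs and balls $B(z,\rho)$ are closed unless stated otherwise, and the *circle* of a disc is its boundary. We write $\chi_{\mathcal S}$ for an indicator function, and $\partial U$ for the set of edges leaving a vertex set $U$. ETH asserts that, for some $c>0$, 3-SAT on $N$ variables has no $O(2^{cN})$-time algorithm.

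## 2 Preliminary Notions for Analysis

### 2.1 Linkage and Geometric Coherence

Fix a composition. A point is **private** to a positive shape if it lies in that shape and in no other shape of the composition. It is private to a negative shape if it lies in that shape, in some positive shape, and in no other negative shape. The composition is **non-redundant** if each of its shapes has a private pixel. Its **shapelets** $\Omega_\ell$ are the classes of pixels with a common nonzero membership pattern.

A **linkage vector** $\alpha_{\mathcal R}$ equals 1 on $\mathcal I_\oplus$. Its entries on $\mathcal I_\ominus$ minimize $-\sum_{j\in\mathcal I_\ominus}\alpha_j$ subject to $\mathcal L_\alpha\le0$ outside $\mathcal R$. Private pixels force these entries to be at most $-1$. A shapelet is *unit-valued* or *null-valued* if $\mathcal L_{\alpha_{\mathcal R}}$ equals 1 or 0 on it.

A **bearing vector** $w$ is nonnegative on unit-valued shapelets, nonpositive on null-valued shapelets, and zero on the rest. It must satisfy

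$$\sum_{\ell:\,\Omega_\ell\subset\mathcal S_j}w_\ell=\begin{cases}1&j\in\mathcal I_\oplus,\\-1&j\in\mathcal I_\ominus.\end{cases}\tag{4}$$

One always exists. Negate an optimal dual solution of the linkage program, and then satisfy each positive equation using the private shapelet of that shape. By (4), the negative entries have total magnitude at most $s$, so $|w_\ell|\le s+1$.

Put $\mu(x)=w_\ell/|\Omega_\ell|$ for $x\in\Omega_\ell$, and $\mu=0$ elsewhere. The **geometric coherence** of a shape $\mathcal S$ not used in the composition is $|\mu(\mathcal S)|=|\sum_{x\in\mathcal S}\mu(x)|$.

The analysis in [1] assumes that the composition is **basic**: the linkage vector is unique, there are exactly $|\mathcal I_\ominus|$ null-valued shapelets, and (4) determines $w$. In that case our definition is the one in [1], with pixels as cells.

### 2.2 Expanders and Known Lower Bounds

A matching on an ordered vertex set is *non-crossing* if it has no edges $ac$ and $bd$ with $a<b<c<d$.

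**Fact A** ([6, Theorem 3 and Lemma 9], building on [4]). *For some $\gamma>0$ there are arbitrarily large graphs $H$ on $\{1,\dots,k\}$ whose edges split into three non-crossing matchings, and which satisfy $|\partial U|\ge\gamma|U|$ whenever $|U|\le k/2$. Their treewidth is $\Omega(k)$.*

The source gives bipartite vertex expansion from both sides. Edge expansion follows by expanding the larger side of $U$, truncated to $\lfloor k/4\rfloor$ vertices.

**Fact B** ([12], as stated in [5, Theorem 2.7]). *Under ETH there is a constant $c>0$ with the following property. For every fixed graph of treewidth $t\ge2$, binary constraint satisfaction on that graph, with domain size $q$, has no $O(q^{ct/\log t})$-time algorithm.*

A *lift of size $m$* expresses a set as a linear image of an affine slice of the $m\times m$ positive semidefinite (psd) cone. For $f\ge0$ on a Boolean cube, $\deg_{\rm sos}f$ is the least $d$ such that $f$ is a sum of squares of polynomials of degree at most $d/2$.

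**Fact C** ([11, Theorem 1.8 and Proposition 1.10]). *Let $f:\{\pm1\}^N\to\mathbb R_+$ and $K\ge2N$. Let $M$ be the matrix with entries $f(\pi_I)$, indexed by $N$-subsets $I$ of a $K$-set and by $\pi\in\{\pm1\}^K$. If $M$ is a submatrix of a slack matrix of a polytope, then every lift of the polytope has size at least $C_f(K/\log K)^{(\deg_{\rm sos}f-2)/4}$, where $C_f>0$.*

Here a slack matrix records the slacks of valid inequalities at the vertices of the polytope.

## 3 Recovery and the Coherence Threshold

Let $\mathrm{Recover}(s,\vartheta)$ be the following task. The input is a dictionary and a lucid object $\Sigma$. It is promised that $\Sigma$ equals a non-redundant *target* composition of size at most $s$, for which some bearing vector gives every unused shape coherence below $\vartheta$. The output may be any composition of size at most $s$ that equals $\Sigma$.

The noiseless guarantee of [1] does not need the target to be basic. The same dual certificate proves the following.

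**Proposition 1 (Recovery Below the Threshold).** *One linear program solves $\mathrm{Recover}(s,1)$. Namely, every minimizer of $\|\alpha\|_1$, subject to $\mathcal L_\alpha\ge1$ on $\Sigma$ and $\mathcal L_\alpha\le0$ elsewhere, has the sign pattern of the target.*

*Proof.* The linkage vector is feasible. For every feasible $\alpha$, the signs of $\mu$ and (4) give

$$\|\alpha\|_1\ge\sum_j\alpha_j\mu(\mathcal S_j)=\sum_x\mu(x)\mathcal L_\alpha(x)\ge\sum_x\mu(x)\mathcal L_{\alpha_{\mathcal R}}(x)=\|\alpha_{\mathcal R}\|_1.$$

A minimizer has equality throughout. It therefore vanishes on unused shapes, is nonnegative on $\mathcal I_\oplus$, and is nonpositive on $\mathcal I_\ominus$. The private pixels make these signs strict. $\square$

**Theorem 1 (Nearly Exhaustive Search).** *Assume ETH. There is a constant $c>0$ such that, for every $\varepsilon>0$ and infinitely many $s$, no algorithm solves $\mathrm{Recover}(s,1+\varepsilon)$ in time $O(n^{cs/\log s})$. This holds for dictionaries of discs whose radii differ by a factor of at most $1+\varepsilon$. The same bound holds for deciding whether a lucid object is a composition of at most $s$ such discs.*

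The set difference is essential. If $\mathcal I_\ominus$ must be empty, one can discard the discs not contained in $\Sigma$ and apply [13] in time $n^{O(\sqrt s)}$.

We do not claim that the targets in Theorem 1 are basic. The next result keeps every hypothesis of [1] other than the coherence bound.

**Theorem 2 (Sharpness for Basic Targets).** *Assume ETH. For every $\varepsilon>0$ and $d$, there is an $s$ such that no $O(n^d)$-time algorithm solves $\mathrm{Recover}(s,1+\varepsilon)$, even for basic targets and dictionaries of discs (of unrestricted radii).*

## 4 Exact Convex Formulations

Fix a dictionary, a size $s$, and a sign pattern $\sigma\in\{\pm1\}^D$. Consider all real-valued images with $\sigma(x)\Delta(x)\ge0$. A **formulation of size $m$** is a program

$$\min_{X\in\mathcal K}\ \sum_{x\in D}\Delta(x)\,u_x(X),\tag{5}$$

where $\mathcal K$ is an affine slice of the $m\times m$ psd cone and the $u_x$ are affine. Both may depend arbitrarily on the dictionary, $s$ and $\sigma$. The formulation is **exact** if, for all these images, the minimum is attained and equals that of (2).

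Diagonal matrices give linear programs. For fixed $\tau$, program (3) has the form (5) with $m=O(n)$. A simplex with one vertex per composition gives an exact formulation of size at most $(2n+1)^s$.

**Theorem 3 (Size of Exact Formulations).** *There is a constant $c>0$ such that, for every $\varepsilon>0$ and infinitely many $s$, the following holds for arbitrarily large $n$. There are a sign pattern and a dictionary of discs, with radii differing by a factor of at most $1+\varepsilon$, for which every exact formulation has size at least $n^{cs}$.*

All three theorems are worst-case statements about exact solutions. They leave open approximate recovery, the case of exactly congruent discs, and the logarithm in Theorem 1.

## 5 Derivation of the Hard Dictionaries

We turn a constraint problem into a flow problem and realize its graph by discs. We then hide the boundaries of these discs, and encode flow values as small perturbations.

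### 5.1 From Constraints to Flows

Let $H$ be as in Fact A, with its matchings coloured $0,1,2$. A **labelling instance** specifies an integer $K\ge2$ and, at each vertex, a nonempty list of allowed labellings of the incident edges by $\{0,\dots,K-1\}$. A solution $y$ labels all edges in accordance with the lists. Binary constraint satisfaction on $H$ reduces to this with $K=q^2$, by labelling each edge with the values of its endpoints.

Put $\Lambda=K^3$. The *code* of a labelling at $v$ is $\langle y\rangle_v=\sum_t y_{v,t}K^t<\Lambda$, where $y_{v,t}$ labels the edge of colour $t$ at $v$.

Build a digraph $H'$ by replacing each vertex $v$ with a directed path on 16 consecutive nodes. The path contains the terminals

$$v_0^{\rm in},\ v_1^{\rm in},\ v_2^{\rm in},\ v_0^{\rm out},\ v_1^{\rm out},\ v_2^{\rm out}$$

in this order, with two other nodes between successive terminals. The node after $v_2^{\rm in}$ is the *central node* of $v$. An edge $uv$ of colour $t$ becomes two *external arcs* of that colour, $u_t^{\rm out}\to v_t^{\rm in}$ and $v_t^{\rm out}\to u_t^{\rm in}$.

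At a terminal of index $t$, colour the entering and leaving path arcs $t+1$ and $t+2$ modulo 3. Give each remaining path arc a colour unused by its two neighbours. All three colours occur, and each is a non-crossing matching. Indeed, path arcs join consecutive nodes, the two arcs of one edge are nested, and the other pairs inherit the property from $H$.

An allowed labelling at $v$ defines a flow that sends $y_{v,t}K^t$ units into $v_t^{\rm in}$, along the path, and out of $v_t^{\rm out}$, for each $t$. The **states** of a node are the restrictions of these flows to its incident arcs. The states of an arc are the integers in $[0,\Lambda)$. A choice of states is **admissible** if, on every arc,

$$\text{value given by the tail}\ \le\ \text{state of the arc}\ \le\ \text{value given by the head}.$$

**Lemma 1.** *Every solution $y$ yields an admissible choice in which the central node of each $v$ carries $\langle y\rangle_v$. Conversely, the central nodes of every admissible choice carry the codes of a solution.*

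*Proof.* For the first claim, use the flows defined by $y$.

For the second, note that every state conserves flow. The differences between head and tail values therefore sum to zero. They are nonnegative, so all vanish. The external arcs of colour $t$ carry values $bK^t$ with $0\le b<K$. At $v$, the entering values and the leaving values both sum to the code at the central node. By uniqueness of base-$K$ digits, both arcs of each edge at $v$ carry the label given by that code. Adjacent vertices thus agree. $\square$

### 5.2 Disc Networks

A *signed family* $\mathcal F$ is a finite set of discs, each marked positive or negative. It defines a planar region $\mathcal R(\mathcal F)$ by (1). For a disc $T$ with centre $o$ and radius $R$, put

$$g_T(x)=\pm\big(R^2-|x-o|^2\big),$$

using the sign of $T$. Thus $g_T>0$ on the side that favours membership in the composition.

A **network** for a digraph is a signed family $\mathcal N$ inside $B(0,4)$ in general position, meaning that no two circles are tangent or equal and no three share a point. It consists of a negative disc $V_i$ for each node, a disc $A_e$ for each arc, and possibly further positive discs. It has the following **marked points**.

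- For each arc $e$ and endpoint $i$ there is a **junction**, at which the circles of $V_i$ and $A_e$ cross. It lies in no other negative disc. If $A_e$ is positive, it lies in no other positive disc. If $A_e$ is negative, it lies in the interior of a positive disc.
- Each positive disc has an **anchor**, which is a private point in its interior.

Near a junction, $\mathcal R(\mathcal N)$ is the wedge $\{g_{V_i}>0,\ g_{A_e}>0\}$, up to its boundary.

For $0<r<1$, the network is **$r$-clear** if two conditions hold. First, no three marked points lie on a circle of radius at most $r$. Second, at each junction, the disc of radius $r$ externally tangent there to $V_i$ contains no other marked point. Every network is $r$-clear for small enough $r$.

**Lemma 2.** *For every $0<\varepsilon<1/2$, the digraph $H'$ has a $(1-\varepsilon)$-clear network with $\Theta(k)$ discs, all of radius in $(1-\varepsilon,1+\varepsilon)$.*

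*Proof.* Let $h_\pm(x)=|x-(\pm2,0)|^2-1$, and let $\Gamma_\pm$ be the unit circles $\{h_\pm=0\}$. Choose small numbers $t_1<t_2<\cdots$, one for each node. The disc with centre $(0,t_i)$ and radius $\sqrt{4+t_i^2}-1$ touches $\Gamma_\pm$ at points $p_i^\pm$. These appear along each circle in the order of the nodes.

Draw the arcs of colours 0 and 1 as chords of $\Gamma_-$, and those of colour 2 as chords of $\Gamma_+$. Chords of one colour are disjoint. Let $\phi_f$ be a nonzero affine function vanishing on chord $f$. For another chord $e$ of that colour, let $\sigma_{ef}$ be the sign of $\phi_f$ on $e$. Summing within a colour, put

$$\psi_e=\sum_{f\ne e}\sigma_{ef}\,\phi_f.$$

If $p$ is an endpoint of $e$ and $e'\ne e$ has the same colour, then

$$\psi_{e'}(p)\le\sum_{f\ne e'}|\phi_f(p)|<\sum_f|\phi_f(p)|=\psi_e(p).\tag{6}$$

For small $\theta>0$, let $V_i$ be the tangent disc above with its radius increased by $\theta$. Define the arc discs by

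$$A_e=\begin{cases}\{h_-\le\theta^2\psi_e\},&\text{positive, for colour }0,\\ \{h_-\le-\theta+\theta^2\psi_e\},&\text{negative, for colour }1,\\ \{h_+\le\theta^2\psi_e\},&\text{positive, for colour }2.\end{cases}$$

*Junctions.* Let $i$ be an endpoint of $e$. The radii of $V_i$ and $A_e$ sum to more than the distance between their centres, by at least $\theta/2-O(\theta^2)$. Their circles therefore cross, at points that tend to $p_i^\pm$ as $\theta\to0$. Choose either crossing as the junction $z$.

For small $\theta$, the point $z$ lies in no other node disc and in no arc disc on the opposite side. By (6), it lies in no other disc of the colour of $e$. For colour 0 we have $h_-(z)=O(\theta^2)$, so $z$ avoids all discs of colour 1. For colour 1 we have $h_-(z)=-\theta+O(\theta^2)$, so $z$ is interior to all discs of colour 0.

*Anchors.* For each positive arc $e$, fix a point $q_e$ on its circle $\Gamma_\pm$, close enough to an endpoint that $\psi_e$ still strictly dominates its colour there. Take these points distinct from each other and from all $p_i^\pm$. Fix $m_e<\psi_e(q_e)$ exceeding the other values $\psi_f(q_e)$ of that colour. The point on the radial ray through $q_e$ where $h_\pm=\theta^2m_e$ is an anchor for small $\theta$.

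*Clearness.* Consider three marked points as $\theta\to0$. If they approach different circles $\Gamma_\pm$, two of them are at distance at least $2-o(1)$. Any circle through them then has radius at least $1-o(1)$.

Otherwise they all approach one circle $\Gamma$. At most two can share a limit. If two do, both lie on the circle of the same $V_i$, so the line through them tends to the tangent of $\Gamma$. Whether or not limits coincide, the circle through the three points tends to $\Gamma$.

Finally, the disc of radius $1-\varepsilon$ tangent to $V_i$ at $z$ tends to a disc that meets $\Gamma_-\cup\Gamma_+$ only at the limit of $z$. It therefore avoids all marked points with other limits. It also avoids any other junction on $V_i$, because it meets $V_i$ only at $z$.

Fix a sufficiently small $\theta$. All the properties just checked are open conditions, so a small perturbation also achieves general position. $\square$

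### 5.3 Hiding the Boundaries

A lucid image would reveal any disc whose circle is visible in it. We add negative discs to prevent this.

**Lemma 3.** *Let $\mathcal N$ be an $r$-clear network and $0<\varepsilon<1$. One can add $O(|\mathcal N|/r^2)$ negative discs, with radii in $((1-\varepsilon)r,r)$, to obtain a family $\mathcal B$ with the following properties.*

*(a) For each junction $z$ of $V$ and $A$, the circle of one added disc $F_z$ passes through $z$. For some $\lambda_z,\kappa_z>0$, the gradients at $z$ of*
$$G_1=g_V,\qquad G_2=\lambda_zg_A,\qquad G_3=\kappa_zg_{F_z}$$
*sum to zero. Otherwise no added disc contains a marked point.*

*(b) No two circles are tangent or equal, and three meet only at junctions.*

*(c) Each point on a circle of $\mathcal N$ has a neighbourhood that misses the interior of $\mathcal R(\mathcal B)$.*

*(d) Each disc of $\mathcal B$ has a ball of private points.*

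*Proof.* *Stoppers.* Let $F_z$ be the disc of radius $r$ through $z$ whose inward normal there is along $\nabla g_V+\lambda_z\nabla g_A$. For $\lambda_z=0$ this is the tangent disc in the definition of clearness. So for small $\lambda_z>0$ it contains no other marked point. Shrink these discs slightly, one at a time, keeping $z$ and the tangent at $z$ fixed. All but finitely many radii preserve (b).

The vectors $u_i=\nabla G_i(z)$ are pairwise independent and sum to zero. Hence there are $c_1,\rho>0$ such that

$$\min_iG_i(z+\xi)\le-c_1|\xi|\qquad\text{for }|\xi|\le\rho.\tag{7}$$

Decrease $\rho$ until the balls of radius $\rho$ about the marked points are disjoint, and meet only those network and stopper circles that pass through their centres. By (7), the composition is now empty in every junction ball.

*Masks.* To the marked points, add the points of $2\mathbb Z^2$ of norm at least 6, and take a Delaunay triangulation. Its open circumdiscs contain no sites. Their radii are at most 9, because of the lattice. They exceed $r$, by clearness and because each lattice site is at distance at least 2 from all other sites. Only $O(|\mathcal N|)$ triangles meet $B(0,4)$.

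Let $T$ be such a triangle, with open circumdisc $U$ of radius $R$, and put $\nu=r/(2R)$. Given $x\in T$, round its barycentric coordinates down to multiples of $1/\lceil3/\nu\rceil$, and normalize them to obtain $x'\in T$. There are $O(r^{-2})$ possible points $x'$. The rounded coordinates sum to more than $1-\nu$, so for some $x''\in T$,

$$x=(1-\nu)x'+\nu x''=(1-2\nu)x'+2\nu\,\frac{x'+x''}{2}.$$

Unless $x$ is a vertex of $T$, the midpoint is not a vertex, and so it lies in $U$. Then $x$ lies in $(1-2\nu)x'+2\nu U$, an open disc of radius $r$ contained in $U$.

We obtain $O(|\mathcal N|/r^2)$ open discs whose union contains every unmarked point of $B(0,4)$ and no marked point. By compactness, slightly smaller concentric closed discs still cover $B(0,4)$ outside the $\rho$-balls. Choose their radii in turn so as to preserve (b), and call them masks.

With all masks subtracted, the composition lies in the anchor balls. Keep a minimal set of masks for which its interior still lies in those balls. This gives (c).

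*Private balls.* Removing a retained mask exposes an open set outside the anchor balls. That set consists of private points of the mask. Each positive disc has private points around its anchor. Every other disc is a negative disc at a junction. Its private points include a sector on which its own $G_i$ is negative and the other two are positive. $\square$

### 5.4 The Dictionary

Fix $\mathcal B$. From now on, implicit constants may depend on $\mathcal B$, but not on $K$ or on the small constant $\eta>0$ introduced next. Put $\delta=\eta/\Lambda^2$.

Let $T$ be a node or arc disc, and consider one of its states. At each junction $z$ of $T$, let $a_z$ be the flow value of that state, with a plus sign if the flow enters $T$ there and a minus sign if it leaves. Admissibility says exactly that the two numbers at every junction have a nonnegative sum.

The disc $T$ has at most three junctions, and distinct points on a circle are not collinear. So we can fix affine functions $\ell_z$ that vanish at the other junctions of $T$, with $\ell_z(z)=1$ for a node disc and $\ell_z(z)=1/\lambda_z$ for an arc disc. The **copy** of $T$ for the given state is the disc obtained by replacing $g_T$ with

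$$g_T-\delta\sum_z\big(a_z+\tfrac14\big)\ell_z.\tag{8}$$

It lies within $O(\Lambda\delta)=O(\eta)$ of $T$. Every other disc of $\mathcal B$ is its own single copy. The dictionary consists of all copies. A **selection** takes one copy of each disc, with the sign of that disc.

Let $D$ be a grid of spacing $c_0\delta$ in $[-7,7]^2$, for a small constant $c_0$. For fixed $\eta$ we have $n=\Theta(K^{12})$. All choices can be made with real algebraic numbers. So, for fixed $H$, the dictionary can be computed in time $n^{O(1)}$ with an absolute exponent.

**Lemma 4.** *Let $\eta$ be small, let $\mathcal B'$ be a selection, and let $\mathcal N'$ be its network part. Let $a,a'$ be its two numbers at a junction $z$, and put*
$$W_z=\big(\mathcal R(\mathcal N')\cap B(z,\rho)\big)\setminus F_z.$$
*If $a+a'\ge0$, then $W_z$ is empty. Otherwise it contains a pixel of $\mathcal R(\mathcal B')$.*

*Proof.* Let $\widetilde G_i$ be the functions $G_i$ after the perturbation (8), and put $(b_1,b_2,b_3)=(a+\frac14,\,a'+\frac14,\,0)$. For $|\xi|=O(\Lambda\delta)$, since $\Lambda^2\delta^2=\eta\delta$,

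$$\widetilde G_i(z+\xi)=u_i\cdot\xi-\delta b_i+O(\eta\delta).\tag{9}$$

Suppose that $z+\xi\in W_z$. Then all $\widetilde G_i$ are nonnegative there, so (7) gives $|\xi|=O(\Lambda\delta)$. Summing (9) yields $a+a'+\frac12\le O(\eta)$, and hence $a+a'\le-1$.

Conversely, suppose that $a+a'\le-1$. Solve $u_i\cdot\xi=\delta(b_i+\frac18)$ for $i=1,2$. Then $|\xi|=O(\Lambda\delta)$ and $u_3\cdot\xi\ge\delta/4$. By (9), all three functions are positive on a ball of radius $\Omega(\delta)$ about $z+\xi$. This ball contains a pixel. It is within $O(\eta)$ of $z$, so it avoids the masks and the other stoppers. $\square$

For each disc of $\mathcal B$, fix a private ball that avoids all circles, and choose a **test pixel** in it. For positive discs, choose the ball at the anchor. For small $\eta$, a test pixel lies in all copies of a disc or in none.

**Lemma 5.** *Suppose that a composition of at most $|\mathcal B|$ dictionary discs contains the test pixels of all positive discs and of no negative disc. Then it is a selection. The same holds for $\mathcal N$, using only its own copies and test pixels.*

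*Proof.* The test pixel of a positive disc lies only in copies of that disc. So some copy is used positively, and none is used negatively.

The test pixel of a negative disc $T$ lies in all copies of some positive disc, so it must be subtracted. It lies only in copies of $T$ and of positive discs. Hence a copy of $T$ is used negatively. These choices exhaust the allowed size. $\square$

## 6 Proof of Theorem 1

Apply Lemmas 2 and 3 with a sufficiently small multiple of $\varepsilon$, so that all copies have radii within a factor $1+\varepsilon$. Put $s=|\mathcal B|$, which is $\Theta(k)$ with absolute constants. Let $\Sigma=\mathcal R(\mathcal B)\cap D$, and set $\Delta=-1$ on $\Sigma$ and $\Delta=1$ elsewhere.

**Exact matches.** We claim that, for small $\eta$, every selection $\mathcal B'$ has the same composition as $\mathcal B$ outside the junction balls.

Each point $x$ has a neighbourhood on which, for small $\eta$, membership is constant and unchanged for every disc whose circle avoids $x$. If $x$ lies on no network circle, the two compositions agree on this neighbourhood.

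Suppose that $x$ lies on a network circle and is not a junction. By Lemma 3(b), it lies on just one circle or on two crossing circles. So every membership pattern possible near $x$ is realized by $\mathcal B$ on open sets arbitrarily close to $x$. By Lemma 3(c), none of these patterns belongs to the composition, and both compositions are empty near $x$. Compactness gives a single $\eta$ for all $x$, which proves the claim.

The object $\Sigma$ misses the junction balls. By Lemma 4, a selection therefore equals $\Sigma$ on $D$ exactly when it is admissible. By Lemmas 1 and 5, $\Sigma$ is a composition of at most $s$ dictionary discs exactly when the labelling instance has a solution.

**Coherence.** Let $\mathcal B'$ be admissible. The test pixels show that it is non-redundant.

Call a membership pattern *stable* if $\mathcal B$ realizes it on an open set. For each stable pattern, fix a ball with that pattern that avoids all circles. For small $\eta$, the ball has the same pattern in $\mathcal B'$. By the neighbourhood argument above, $\mathcal B'$ can have unstable patterns only near junctions.

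At a junction, six of the eight patterns of the three discs occur on open sectors and are stable. The pattern favourable to all three discs does not occur, by Lemma 4. The remaining pattern is unfavourable to all three. It is obtained by adding $F_z$ to a stable pattern outside $\Sigma$. The linkage coefficient of $F_z$ is at most $-1$, so $\mathcal L_{\alpha_{\mathcal R}}\le-1$ on this pattern.

Every unit-valued or null-valued shapelet is therefore stable, and has $\Omega(|D|)$ pixels. Since $|w_\ell|\le s+1$, every bearing vector satisfies $|\mu(x)|=O(1/|D|)$.

An unused disc $\mathcal S$ and some selected disc $\mathcal S'$ are copies of the same disc, so they differ in $O(\eta|D|)$ pixels. By (4),

$$|\mu(\mathcal S)|\le|\mu(\mathcal S')|+O(\eta)=1+O(\eta)<1+\varepsilon$$

for small $\eta$. Thus every solvable labelling instance satisfies the promise of $\mathrm{Recover}(s,1+\varepsilon)$.

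**Running time.** Suppose that recovery takes time $O(n^d)$, with $d\ge1$. Run the algorithm for that long and check its output. This decides the labelling instance, and so would an algorithm for the decision problem.

Since $n=O(q^{24})$, we can then decide binary constraint satisfaction on $H$ in time $q^{O(d)}$, with an absolute constant in the exponent. Facts A and B give $d=\Omega(k/\log k)=\Omega(s/\log s)$. $\square$

## 7 Proof of Theorem 2

Draw the nodes of $H'$ on a line, with path arcs along the line and external arcs as semicircles above it. Space the nodes so that no three semicircles meet. Crossing arcs have different colours $t\ne t'$.

Replace each crossing by a merging node and a splitting node, joined by a new arc. Their states carry $bK^t$ and $b'K^{t'}$ on the two strands, where $0\le b,b'<K$, and the sum of these on the new arc. These states conserve flow, and the sum determines $b$ and $b'$. Hence Lemma 1 holds for the resulting planar digraph, which has maximum degree three.

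Its node–arc incidence graph is simple and planar. By Koebe's theorem [10], it is the tangency graph of a packing of discs. Enlarge the discs slightly, declare them all negative, and enclose them in one positive disc. After scaling and a small perturbation, this is a network, and it is $r$-clear for some $r>0$.

Sections 5.3, 5.4 and 6 now apply, with $s$ depending only on $H$ and with no bound on the ratio of radii. Taking $H$ large enough excludes time $O(n^d)$.

The target has exactly one positive shape. Setting all negative coefficients to $-1$ is feasible, so it gives the unique linkage vector. The private pixels of the positive shape form the only unit-valued shapelet. The private pixels of each negative shape form one null-valued shapelet, and there are no others. Equation (4) then determines $w$, so the target is basic. $\square$

## 8 Proof of Theorem 3

Take the network $\mathcal N$ of Lemma 2, and allow every labelling at every vertex. Use only the copies of network discs, and put $s=|\mathcal N|=\Theta(k)$.

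Prescribe the value 1 at the test pixels of positive discs. Prescribe 0 at the test pixels of negative network discs and at all pixels of the sets $B(z,\rho)\setminus F_z$. By Lemmas 4 and 5, the compositions of size at most $s$ that take the prescribed values are exactly the admissible selections.

**Reading the codes.** Let $V$ be the central node disc of a vertex $v$, and let $z$ be the junction at which flow enters it. Its copy for the code $a$ is given by $g_V-\delta(a\ell^*+\ell^0)$, where $\ell^*$ and $\ell^0$ are fixed and $\ell^*(z)=1$.

Choose $x_v$ on the circle of $V$, inside the junction ball, with $G_2(x_v)>0$ and $\ell^*(x_v)>1/2$. By (7), it is interior to $F_z$, so no values are prescribed near it. Near $x_v$, a point $x$ belongs to the composition exactly when

$$a<\omega(x):=\frac{g_V(x)/\delta-\ell^0(x)}{\ell^*(x)}.$$

Within distance $O(\Lambda\delta)$ of $x_v$, the function $\omega$ has gradient of size $\Theta(1/\delta)$ and takes every value in $[0,\Lambda]$. So for each integer $0\le b<\Lambda$, the strip $\{b<\omega<b+1\}$ contains two pixels $x_{v,b}^+$ and $x_{v,b}^-$, provided that $c_0$ is small. At both pixels, $\chi_{\mathcal R}=1$ exactly when $a\le b$.

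Let $\sigma=-1$ at the pixels $x^-_{v,b}$ and at the pixels with prescribed value 1. Let $\sigma=1$ elsewhere.

**From a formulation to a lift.** Put

$$\mathcal C=\{\xi\in\mathbb R^D:\sigma(x)\xi_x\ge0\text{ for all }x\},\qquad\mathcal Q=\operatorname{conv}\{\chi_{\mathcal R}\}+\mathcal C,$$

where $\mathcal R$ ranges over compositions of size at most $s$. Suppose that (5) is exact and has size $m$.

Every valid inequality $\langle\Delta,\cdot\rangle\ge b$ for $\mathcal Q$ has $\Delta\in\mathcal C$, so exactness gives $u(\mathcal K)\subset\mathcal Q$. Each vertex of $\mathcal Q$ is the unique minimizer of some such $\Delta$, so it belongs to $u(\mathcal K)$. Hence $\mathcal Q=u(\mathcal K)+\mathcal C$, and $\mathcal Q$ has a lift of size at most $m+|D|+1$.

Intersect $\mathcal Q$ with the affine space in which the prescribed values hold and the coordinates at $x_{v,b}^+$ and $x_{v,b}^-$ agree. By the choice of $\sigma$, the prescribed values force every composition in the convex combination to be an admissible selection. The equalities then force the $\mathcal C$-part to vanish at the pixels $x_{v,b}^\pm$. By Lemma 1, projecting onto these pixels gives the polytope

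$$\mathcal T=\operatorname{conv}\Big\{\big(\mathbf 1[\langle y\rangle_v\le b]\big)_{v,b}\ :\ y\in\{0,\dots,K-1\}^{E(H)}\Big\}.$$

So $\mathcal T$ also has a lift of size at most $m+|D|+1$. Every sum of functions of the individual codes is affine on the vertices of $\mathcal T$.

**A hard slack matrix.** Fix signs $\beta_v$ with $\prod_v\beta_v=-1$. For $\zeta\in\{\pm1\}^{E(H)}$, write $\zeta^F=\prod_{e\in F}\zeta_e$, and define $\beta^U$ likewise. Put

$$f(\zeta)=\sum_v\frac{1-\beta_v\zeta^{\partial\{v\}}}{2}-1.$$

The terms $\beta_v\zeta^{\partial\{v\}}$ have product $-1$, so $f\ge0$.

For each $\pi\in\{\pm1\}^K$, the map $y\mapsto f\big((\pi_{y_e})_e\big)$ is nonnegative and is a sum of functions of the codes. It is therefore the slack of a valid inequality for $\mathcal T$. Restricting to labellings that increase along a fixed order of the edges gives the matrix of Fact C.

It remains to bound $\deg_{\rm sos}f$. We use the argument of Grigoriev [7] and Schoenebeck [15]. Let $d=\lfloor\gamma k/6\rfloor$, with $k$ large enough that $d\ge3$. By expansion, every cut of size at most $d$ equals $\partial U$ for a unique $U$ with $|U|\le k/6$.

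Define a linear functional $\widetilde{\mathbb E}$ on polynomials of degree at most $d$. Set $\widetilde{\mathbb E}\,\zeta^F=\beta^U$ if $F=\partial U$ is such a cut, and $\widetilde{\mathbb E}\,\zeta^F=0$ otherwise. Then $\widetilde{\mathbb E}f=-1$.

Call two edge sets of size at most $d/2$ equivalent if their symmetric difference is a cut. In each class fix a member $F_0$, and write $F\triangle F_0=\partial U_F$ with $|U_F|\le k/6$. For $F,F'$ in one class, $U_F\triangle U_{F'}$ has at most $k/3$ vertices, so it is the smaller side of the cut $F\triangle F'$. Thus

$$\widetilde{\mathbb E}\,\zeta^F\zeta^{F'}=\beta^{U_F}\beta^{U_{F'}}.$$

For sets in different classes the value is zero. The moment matrix is therefore block diagonal with psd blocks, and $\widetilde{\mathbb E}$ is nonnegative on squares of polynomials of degree at most $d/2$. Hence $\deg_{\rm sos}f>d$.

Fact C now gives

$$m+|D|+1\ \ge\ C_f\,(K/\log K)^{(d-1)/4}.$$

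Here $n=\Theta(K^{12})$, and $d=\Omega(s)$ with an absolute constant. For every large $H$ from Fact A and all sufficiently large $K$, it follows that $m\ge n^{cs}$ for an absolute constant $c>0$. $\square$

## References

[1] A. Aghasi and J. Romberg, "Learning shapes by convex composition," arXiv:1602.07613, 2016.

[2] A. Aghasi and J. Romberg, "Convex cardinal shape composition," arXiv:1501.01347, 2015.

[3] L. Blank, K. Bringmann, P. Chalermsook, Karthik C. S., B. Kolbe, H. Le, and G. van Wordragen, "Fine-grained complexity of continuous Euclidean $k$-center," arXiv:2603.28265, 2026.

[4] J. Bourgain and A. Yehudayoff, "Expansion in $\mathrm{SL}_2(\mathbb R)$ and monotone expanders," *Geom. Funct. Anal.*, vol. 23, 2013.

[5] V. Cohen-Addad, É. Colin de Verdière, D. Marx, and A. de Mesmay, "Almost tight lower bounds for hard cutting problems in embedded graphs," arXiv:1903.08603, 2019.

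[6] V. Dujmović, A. Sidiropoulos, and D. R. Wood, "Layouts of expander graphs," arXiv:1501.05020, 2015.

[7] D. Grigoriev, "Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity," *Theoret. Comput. Sci.*, vol. 259, 2001.

[8] L. H. Herrera and P. Pérez-Lantero, "Parameterized hardness of maximum-weight symmetric difference and union of $k$ boxes," arXiv:2612.32875, 2026.

[9] S. Kisfaludi-Bak, K. Okrasa, and P. Rzążewski, "Computing list homomorphisms in geometric intersection graphs," arXiv:2202.08896, 2022.

[10] P. Koebe, "Kontaktprobleme der konformen Abbildung," *Ber. Sächs. Akad. Wiss. Leipzig*, vol. 88, 1936.

[11] J. R. Lee, P. Raghavendra, and D. Steurer, "Lower bounds on the size of semidefinite programming relaxations," arXiv:1411.6317, 2014.

[12] D. Marx, "Can you beat treewidth?" *Theory of Computing*, vol. 6, 2010.

[13] D. Marx and M. Pilipczuk, "Optimal parameterized algorithms for planar facility location problems using Voronoi diagrams," arXiv:1504.05476, 2015.

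[14] D. Marx and A. Sidiropoulos, "The limited blessing of low dimensionality: when $1-1/d$ is the best possible exponent for $d$-dimensional geometric problems," in *Proc. SoCG*, 2014.

[15] G. Schoenebeck, "Linear level Lasserre lower bounds for certain $k$-CSPs," in *Proc. FOCS*, 2008.
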